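# LONGER MEMORY, TALLER SPIKES: MINI-BATCH GAME AND ADAM UNDER INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GAME method of Wang et al. gives the second-order estimate of ADAM a long memory, so that the estimate should be smooth and the iterates should stay near a minimizer. We determine what long memory does when the model can fit every sample. We study smooth, possibly non-convex Polyak–Łojasiewicz problems in any dimension, with momentum and non-degenerate mini-batch noise. Bias corrections are omitted, and the stability constant is a fixed small multiple of the learning rate $\alpha$.

On least squares we prove the following almost sure laws. For $\beta_2$ near one, constant-rate ADAM has loss spikes of height $\Theta(\alpha^2/(1-\beta_2))$ at frequency $\Theta(1-\beta_2)$. They carry nearly all of its average loss, and at most iterations the loss is below any fixed power of $1-\beta_2$. Constant-rate GAME converges faster than every polynomial outside a set of logarithmic density zero, yet its loss reaches order $\alpha^2t$ at $\Theta(\log T)$ iterations $t\le T$.

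Both results are cases of one law for general weights with monotone schedules. Beyond quadratic losses, the law requires a bounded spike scale. Its upper bounds allow curved solution sets, while its lower bounds require an affine residual map.

**Index Terms**— adaptive optimization, second-order estimate, loss spikes, interpolation, random matrix products

## 1. INTRODUCTION

Adaptive methods such as ADAGRAD [1] and ADAM [2] divide each update by a weighted root sum of squared past gradients. Since Reddi et al. [3] showed that ADAM can fail to converge, a common remedy has been to lengthen this memory. Wang et al. [4] write the estimate as $V_t=A(t)\sum_{i\le t}B(i)g_i^2$ and propose GAME, whose weights $B(i)$ are linear. They want an estimate that keeps adapting, is not dominated by the current gradient, and does not throw the iterates out of a good minimum. We ask whether these aims are compatible under *interpolation*, where one parameter vector fits all training samples.

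Standard convergence bounds [5, 6, 7] control an average or the best iterate. They cannot distinguish a steady loss from a tiny loss interrupted by large spikes. Such spikes are well documented [8, 9] and are linked to the adaptive edge of stability [10]. Bai et al. [11] trace them to the lag of $V_t$ behind $g_t^2$. Tang et al. [12] observe that they become less frequent as $\beta_2\to1$, and Fong and Yang [13] prove oscillation around the stability threshold. The theory in these works centers on exact gradients and on quadratic or one-dimensional models. With mini-batches, multiplicative noise is known to produce heavy tails [14, 15] through Kesten's mechanism [16]. To our knowledge, none of these results determines the height and frequency of the spikes of a stochastic adaptive method.

We determine both up to constant factors, and the two coefficients of [4] turn out to have separate roles. Let $\alpha_t$ be the learning rate. Under the assumptions of Section 3, which are summarized in the abstract, three things happen when $\alpha_t^2/A(t)\to\infty$:

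1. The loss reaches order $\alpha_t^2/(A(t)B(t))$ at $\Theta(\log(\alpha_T^2/A(T)))$ of the first $T$ iterations.
2. At a comparable number of iterations, the newest gradient alone makes up a constant fraction of $V_t$, however small its nominal weight.
3. At most iterations the loss is superpolynomially small in the memory length.

Thus long memory does not smooth the estimate. It makes the spikes rarer and taller.

The reason is as follows. An estimate that forgets must be refilled by new gradients, or else the step size becomes unstable. Below the spike scale the step size is nearly frozen, so the iterates follow a product of random matrices. We prove that this product cannot hold the loss at an intermediate level. The refill must therefore come from the spike scale itself.

## 2. ALGORITHM

### 2.1. Notations

Products, quotients and square roots of vectors are element-wise, and $\|\cdot\|$ is the Euclidean or operator norm. The objective is $f=\frac1n\sum_{i=1}^nf_i$. A batch $I$ consists of $b$ independent uniform indices, and a subscript $I$ denotes the average over the batch.

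Positive constants $c,C,\kappa,\gamma_*$ may depend on the problem, on $b,\beta,\varepsilon,\bar R$, and on the parameters of the statement in which they occur. They do not depend on $\theta_1$ or otherwise on the schedule $(\alpha_t,A,B)$. The symbol $\asymp$ means equality up to such constants.

### 2.2. The Weighted Method

> **Algorithm 1** Adaptive method with weights $A,B$
>
> **Input:** positive sequences $\alpha_t,A(t),B(t)$; $\beta\in(0,1)$; $\varepsilon>0$; $\theta_1\in\mathbb R^d$; $m_0=V_0=0$.
>
> **for** $t=1,2,\dots$ **do**
> - draw a fresh batch $I_t$ and set $g_t=\nabla f_{I_t}(\theta_t)$;
> - $m_t=\beta m_{t-1}+(1-\beta)g_t$;
> - $V_t=A(t)\sum_{i=1}^tB(i)g_i^2$;
> - $\theta_{t+1}=\theta_t-\alpha_tm_t/(\sqrt{V_t}+\varepsilon\alpha_t)$.

There is no projection or bias correction. For a constant learning rate, $\varepsilon\alpha$ is the usual stability constant. For a decaying rate, the stability constant decays with it.

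### 2.3. Forgetting Rate and Spike Scale

Define
$$\gamma_t=1-\frac{A(t)\,\alpha_{t-1}^2}{A(t-1)\,\alpha_t^2},\qquad R_t^2=\frac{\alpha_t^2}{A(t)B(t)},\qquad G_T=\sum_{t=1}^T\gamma_t .$$
With $u_t=V_t/\alpha_t^2$, Algorithm 1 becomes
$$u_t=(1-\gamma_t)u_{t-1}+(g_t/R_t)^2,\qquad \theta_{t+1}=\theta_t-\frac{m_t}{\sqrt{u_t}+\varepsilon}.\tag{1}$$
The quantity $\Gamma_t$ of [3, 4] equals $\sqrt{u_t}-\sqrt{u_{t-1}}$. Hence $\gamma_t$ measures how far the condition $\Gamma_t\ge0$ can fail in one step.

| Method | $A(t)$ | $B(i)$ | $\alpha_t$ | $\gamma_t$ | $R_t^2$ |
|---|---|---|---|---|---|
| ADAGRAD | $1$ | $1$ | $\alpha$ | $0$ | $\alpha^2$ |
| ADAM | $(1-\beta_2)\beta_2^t$ | $\beta_2^{-i}$ | $\alpha$ | $1-\beta_2$ | $\alpha^2/(1-\beta_2)$ |
| GAME | $\frac1{(t+1)(t+2)}$ | $i+1$ | $\alpha(t+2)^{-a}$ | $1-\frac t{t+1}\big(\frac{t+1}{t+2}\big)^{1-2a}$ | $\alpha^2(t+2)^{1-2a}$ |

**Table 1.** Three members of the family, with $0\le a\le\frac12$.

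## 3. NON-CONVEX SPIKE ANALYSIS

**Assumption 1 (Smooth Interpolation).** *We have $f_i=\ell_i\circ r$, and the following hold for some $\mu,L>0$.*

- *The residual map $r:\mathbb R^d\to\mathbb R^k$ has an $L$-Lipschitz Jacobian $J$, and all eigenvalues of $JJ^\top$ lie in $[\mu,L]$.*
- *Each $\ell_i$ is non-negative, vanishes at $0$, and has an $L$-Lipschitz Hessian of norm at most $L$.*
- *The mean $\ell$ of the $\ell_i$ satisfies $\ell(x)\ge\mu\|x\|^2$ and $\|\nabla\ell(x)\|\ge\mu\|x\|$.*

**Assumption 2 (Mini-batch Noise).** *We have $b\ge2$. With $S_i=\nabla^2\ell_i(0)$, no $x\ne0$ satisfies $S_1x=\dots=S_nx$.*

**Assumption 3 (Monotone Schedule).** *The sequence $\gamma_t\in[0,1)$ is non-increasing, with limit $\gamma_\infty$, and $1-\gamma_t\le R_t/R_{t+1}\le1$.*

Every row of Table 1 satisfies Assumption 3. The first two assumptions cover three kinds of problems.

- **Non-convex problems with one common minimizer $\theta^*$.** Take $r(\theta)=\theta-\theta^*$. Assumption 2 says that the noise does not vanish to first order in any direction.
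- **Every consistent least-squares problem of rank at least two**, overparameterized or not. Let $r$ list the coordinates of $\theta-\theta^*$ in an orthonormal basis of the span of the features. A failure of Assumption 2 would make all features parallel.
- **Nonlinear models with squared loss** on $n\ge2$ samples, when the Jacobian is Lipschitz and the tangent kernel is uniformly bounded and positive definite. Here $r$ is the vector of residuals and $\ell_i(x)=x_i^2/2$.

We use three regimes:

- **(R1)** $R_t\le\bar R$ for all $t$.
- **(R2)** $r$ is affine and all $\ell_i$ are quadratic.
- **(R3)** $r$ is affine and $R_t\to\infty$.

We measure the loss in units of $R_t^2$ and time in units of $G_T$:
$$F_t=\frac{f(\theta_t)}{R_t^2},\qquad \overline{\rm av}[Y_t]=\limsup_{T\to\infty}\frac1{G_T}\sum_{t\le T}Y_t .$$
The corresponding lower limit is $\underline{\rm av}$.

**Theorem 1 (Intermittency).** *Suppose that Assumptions 1–3 hold, that (R1) or (R2) holds, and that $G_T\to\infty$.*

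*(a) There are $\gamma_*,c,C>0$ such that, if $\gamma_\infty<\gamma_*$, then almost surely*
$$\overline{\rm av}\big[F_te^{c\sqrt{F_t}}\big]\le C .$$

*(b) For all $\eta>0$ and $N\ge2$ there are $\gamma_*,\kappa>0$ such that, if $\gamma_\infty<\gamma_*$, then almost surely*
$$\overline{\rm av}\big[\gamma_t\mathbf 1\{F_t>\gamma_t^N\}\big]\le\eta\qquad\text{and}\qquad \overline{\rm av}\big[F_t\mathbf 1\{F_t\le\kappa\}\big]\le\eta .$$

The first bound in (b) says that the loss is usually tiny. The second, together with (a), says that only losses of order $R_t^2$ contribute appreciably to the average. The next theorem shows that such losses do occur.

**Theorem 2 (Spike Law).** *Suppose that Assumptions 1–3 hold, $r$ is affine, $f(\theta_1)>0$ and $G_T\to\infty$. There is $\varepsilon_0>0$, depending only on the problem, $b$ and $\beta$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $\gamma_*,c,C>0$ such that, if $\gamma_\infty<\gamma_*$, then almost surely:*

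*(a) Under (R1) or (R2),*
$$c\le\underline{\rm av}\big[\mathbf 1\{F_t\ge c\}\big]\le\overline{\rm av}\big[\mathbf 1\{F_t\ge c\}\big]\le C,\tag{2}$$
$$\underline{\rm av}\big[\mathbf 1\{A(t)B(t)\|g_t\|^2> c\|V_t\|_1\}\big]\ge c .\tag{3}$$

*(b) Under (R3), $\limsup_tf(\theta_t)\ge c$.*

The proofs are in the supplementary materials.

## 4. CONSEQUENCES

In this section, Assumptions 1 and 2 hold, $r$ is affine, $f(\theta_1)>0$, and $\varepsilon\le\varepsilon_0$ is fixed.

### 4.1. ADAM

**Corollary 1.** *Run ADAM with constant rate $\alpha$ and $\beta_2$ sufficiently close to one. Unless the problem is quadratic, assume $\alpha^2/(1-\beta_2)\le\bar R^2$. Almost surely:*

1. *The iterations with $f(\theta_t)\ge c\alpha^2/(1-\beta_2)$ have lower and upper density $\asymp1-\beta_2$.*
2. *For each $p\ge1$, the lower and upper limits of $\frac1T\sum_{t\le T}f(\theta_t)^p$ are $\asymp\alpha^{2p}(1-\beta_2)^{1-p}$.*
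3. *Given $N$ and $\eta>0$, if $\beta_2$ is close enough to one, then $f(\theta_t)\le\alpha^2(1-\beta_2)^N$ outside a set of upper density at most $\eta$.*

This follows from the theorems with $G_T=(1-\beta_2)T$. The case $p=1$ gives the familiar loss floor of order $\alpha^2$. By item 3, the iterates spend almost no time at that level.

### 4.2. GAME

**Corollary 2.** *Run GAME with $\alpha_t=\alpha(t+2)^{-a}$, for any $\alpha>0$ and $0\le a\le\frac12$. Almost surely:*

1. *If $a=\frac12$ or the problem is quadratic, then $f(\theta_t)\ge c\alpha^2t^{1-2a}$ at $\Theta(\log T)$ iterations $t\le T$. Moreover, for every $N$, $f(\theta_t)\le t^{-N}$ outside a set of logarithmic density zero.*
2. *If $a<\frac12$, then $\limsup_tf(\theta_t)\ge c$ with $c$ independent of $\alpha$, whether or not the problem is quadratic.*

Here $\gamma_t\sim(2-2a)/t$, so every smallness condition on $\gamma_\infty$ holds. For $a=\frac12$ we take $\bar R=\alpha$. The analysis in [4] uses $\alpha_t=\alpha/(t+1)$, which forces $\Gamma_t\ge0$. Corollary 2 shows that with a constant or square-root schedule, GAME does not settle at a minimizer.

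### 4.3. The Condition $\Gamma_t\ge0$

Wang et al. regard $\Gamma_t\ge0$ as the dividing line for convergence. The following is a precise version of that view.

**Corollary 3.** *Suppose also that Assumption 3 and (R1) hold, with $\gamma_\infty$ sufficiently small. Then $f(\theta_t)\to0$ with probability one if $\alpha_t^2/A(t)$ is bounded, and with probability zero otherwise.*

Indeed, $\alpha_t^2/A(t)$ is bounded exactly when $G_T$ is. In that case Lemma 1 below gives $\sum_tF_t<\infty$. Otherwise (2) applies, and $R_t\ge R_1>0$.

## 5. CONCLUSIONS

For the interpolating problems studied here, the weights of the second-order estimate determine the spikes through two quantities. The height is $\alpha_t^2/(A(t)B(t))$, and the number is $\log(\alpha_T^2/A(T))$. Lengthening the memory trades frequency for height, and finite total forgetting removes the spikes.

The results have three limitations. Theorem 2 is not proved for nonlinear residual maps, where momentum tangent to the solution set obstructs our instability argument. The constants come from compactness, so they are not explicit and do not say how close to one $\beta_2$ must be in practice. They also depend on $\varepsilon$, and the case $\varepsilon=0$ is not covered.

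---

# Supplementary Materials

## 1. Conventions

Assumptions 1–3 hold throughout, and $\mathbb E_t$ denotes expectation given $I_1,\dots,I_{t-1}$. Each iterate takes finitely many values, so integrability is automatic. We use the following strong law [21, §12.13–12.14].

**(M)** *A martingale with square-integrable increments and predictable variation $\langle\mathcal M\rangle$ satisfies $\mathcal M_T=o(\langle\mathcal M\rangle_T)+O(1)$ almost surely.*

Here and below, $O(1)$ is almost surely bounded in $T$, with a bound that may depend on the schedule and on $\theta_1$. We may therefore discard finitely many iterations and assume $\gamma_t\le\gamma_*\le\min\{\frac12,1-\beta\}$. Put
$$\hat g_t=g_t/R_t,\qquad h_t=\sqrt{u_t}+\varepsilon,\qquad U_t=\|u_{t-1}\|_1,\qquad X_t=\sqrt{F_t}.$$
Assumption 1 gives $f\asymp\|r\|^2\asymp\|\nabla f\|^2$ and $\|\hat g_t\|\le CX_t$. In particular, $\sqrt f$ is Lipschitz. From (1), coordinatewise,
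$$h_t\ge\sqrt{1-\gamma_t}\,h_{t-1},\qquad |h_t-h_{t-1}|\le|\hat g_t|+\gamma_th_{t-1}.\tag{4}$$

## 2. A Moment Bound

**Lemma 1.** *In each of the three regimes there are $\gamma_*,c,C>0$ such that, if $\gamma_\infty<\gamma_*$, then almost surely*
$$\sum_{t\le T}(F_t+\gamma_t)\exp\big(c(X_t+U_t^{1/4})\big)\le CG_T+O(1).$$

**Proof.** The shifted iterate below is standard [5], and the predictable denominator follows [17]. We combine them into an exponential Lyapunov function.

*Step 1: the step sizes.* Let $\xi_t=\hat g_t/h_t$ and $\delta_t=m_t/(R_th_t)$. Then $\|\xi_t\|\le\sqrt d$, and (4) gives $\|\delta_t\|\le\sqrt\beta\|\delta_{t-1}\|+\|\xi_t\|$. Hence $\|\delta_t\|^2\le\sqrt\beta\|\delta_{t-1}\|^2+C\|\xi_t\|^2$. After a deterministic time,
$$q_t:=\|\delta_{t-1}\|^2+\|\xi_t\|^2+\gamma_t\le C .$$
Also $(1-\gamma_t)(\varepsilon^2+u_{t-1})\le(1-\xi_t^2)(\varepsilon^2+u_t)$. So the increment of $\log(\varepsilon^2+u_{t,j})$ at step $t$ is at least $\xi_{t,j}^2-2\gamma_t$. For suitable $C_1,C_2$, it follows that
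$$Q_t=C_1\|\delta_{t-1}\|^2-C_2\sum_j\log(\varepsilon^2+u_{t-1,j})\quad\text{satisfies}\quad Q_{t+1}-Q_t\le-q_t+C\gamma_t.\tag{5}$$

*Step 2: descent.* Let $y_t=\theta_t-\frac\beta{1-\beta}m_{t-1}/h_{t-1}$. Then $y_{t+1}=\theta_t-R_t\delta_t/(1-\beta)$ and
$$\frac{y_{t+1}-y_t}{R_t}=-\xi_t+\frac\beta{1-\beta}\frac{R_{t-1}}{R_t}\,\delta_{t-1}\frac{h_t-h_{t-1}}{h_t}.$$
By (4), the last term has norm at most $Cq_t$. Since $R_t\le\bar R$ or $J$ is constant, we have $\|\nabla f(\theta)-\nabla f(\theta_t)\|\le C(1+X_t)\|\theta-\theta_t\|$ for all $\theta$. Set $\bar g=\nabla f(\theta_t)/R_t=\mathbb E_t\hat g_t$ and $\Delta_t=(f(y_{t+1})-f(y_t))/R_t^2$. Expanding both values of $f$ at $\theta_t$ gives
$$|\Delta_t+\langle\bar g,\xi_t\rangle|\le C(1+X_t)q_t,\qquad\text{so}\qquad|\Delta_t|\le C(1+X_t)\sqrt{q_t}.\tag{6}$$

The vector $\tilde h=\sqrt{(1-\gamma_t)u_{t-1}}+\varepsilon+X_t$ does not depend on $I_t$, and $|h_{t,j}-\tilde h_j|\le CX_t\le C\tilde h_j$. Write $\xi_t=\hat g_t/\tilde h+\xi_t(\tilde h-h_t)/\tilde h$. Young's inequality gives
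$$-\bar g_j\xi_{t,j}\le-\frac{\bar g_j\hat g_{t,j}}{\tilde h_j}+\frac{\bar g_j^2}{2\tilde h_j}+CX_t\xi_{t,j}^2 .$$
With $H_t=\sqrt{1+U_t}$, we obtain
$$\mathbb E_t\Delta_t\le-\frac{cF_t}{H_t+X_t}+C(1+X_t)\mathbb E_tq_t.\tag{7}$$

*Step 3: the second-order estimate.* Let $H_t'=\sqrt{1+(1-\gamma_t)U_t}$. Then $H_t-H_t'\ge\gamma_t(H_t-1)/2$, and
$$0\le H_{t+1}-H_t'\le\frac{\|\hat g_t\|^2}{H_{t+1}}\le C\min\Big\{\frac{F_t}{H_t+X_t},\,X_t\|\xi_t\|\Big\}.\tag{8}$$
For a small constant $c_1$, define
$$Z_t=\Big(\frac{f(y_t)}{R_t^2}+c_1H_t\Big)^{1/2},\qquad\zeta_t=\frac{\Delta_t+c_1(H_{t+1}-H'_t)}{2Z_t}.$$
Since $\sqrt f$ is Lipschitz and $\|y_t-\theta_t\|\le CR_t$, we have $Z_t\asymp X_t+\sqrt{H_t}$. Concavity of the square root and $R_{t+1}\ge R_t$ give
$$Z_{t+1}\le Z_t+\zeta_t-c\gamma_tH_t/Z_t+C\gamma_t .$$
By (6)–(8),
$$|\zeta_t|\le C\sqrt{q_t},\qquad\mathbb E_t\zeta_t\le-\frac{cF_t}{Z_t(H_t+X_t)}+C_3\mathbb E_tq_t .$$

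*Step 4: exponentiation.* Let $\Phi_t=Z_t+(C_3+1)Q_t$. As $|Q_t|\le C(1+\log H_t)$, we have $Z_t/2-C\le\Phi_t\le2Z_t+C$. The variable $\omega_t=\zeta_t-(C_3+1)q_t$ is bounded, and $\omega_t^2\le Cq_t$. For $0<\lambda\le\lambda_0$ with $\lambda_0$ a small constant, the quadratic term in $e^{\lambda\omega_t}\le1+\lambda\omega_t+\lambda^2\omega_t^2$ is absorbed by the spare $-\lambda q_t$. Together with (5), this yields
$$\mathbb E_te^{\lambda\Phi_{t+1}}\le e^{\lambda(\Phi_t-cD_t+C\gamma_t)},\qquad D_t=\frac1{Z_t}\Big(\frac{F_t}{H_t+X_t}+\gamma_tH_t\Big).$$

If $X_t\le\sqrt{H_t}$, then $D_t\ge c\gamma_tZ_t$. Otherwise $Z_t\le CX_t$ and the bracket is at least $\frac12\sqrt{\gamma_t}X_t$, so $D_t\ge c\sqrt{\gamma_t}$. Thus, for small $\gamma_*$, the term $C\gamma_t$ in the exponent is at most half of $cD_t$ once $Z_t$ exceeds a fixed constant. Moreover, $D_t\ge c(F_t+\gamma_t)/Z_t^3$, and this lower bound is itself bounded. Treating large and bounded $Z_t$ separately gives
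$$\mathbb E_te^{\lambda\Phi_{t+1}}\le e^{\lambda\Phi_t}-c_\lambda(F_t+\gamma_t)e^{\lambda Z_t/3}+C_\lambda\gamma_t.\tag{9}$$

*Step 5: an almost sure bound.* Summing (9) in expectation with $\lambda=\lambda_0$ gives $\sum_{t\le T}\mathbb E[F_te^{\lambda_0Z_t/3}]\le CG_T+O(1)$.

Now take $\lambda=\lambda_0/12$. Given the past, $\delta_t$ is a bounded Lipschitz function of $\hat g_t$, because $h_t\ge\varepsilon$. The quantities $\sqrt{f(y_{t+1})}/R_{t+1}$, $\sqrt{H_{t+1}}$ and $\log(\varepsilon^2+u_{t,j})$ are also Lipschitz in $\hat g_t$, with uniform constants. Hence so is $\Phi_{t+1}$. Since $\Phi_{t+1}\le\Phi_t+C$, the conditional variance of $e^{\lambda\Phi_{t+1}}$ is at most
$$CF_te^{2\lambda\Phi_t}\le CF_te^{\lambda_0Z_t/3}.$$
The martingale part $\mathcal M$ of $e^{\lambda\Phi}$ therefore has $\mathbb E\mathcal M_T^2\le CG_T+O(1)$.

If $G_T$ is bounded, then $\mathcal M$ converges. Otherwise, Doob's inequality shows that $\max\{|\mathcal M_T|:G_T\le2^l\}$ exceeds $2^l$ with probability $O(2^{-l})$, and the Borel–Cantelli lemma applies. In both cases $|\mathcal M_T|\le2G_T+O(1)$ almost surely. Summing (9) along the path completes the proof. ∎

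## 3. The Frozen Dynamics

Let $p=(u,J)$, where $u\ge0$ and $J$ has full row rank. Define linear maps $M_i(p)$ on $\mathbb R^k\times\mathbb R^d$ by
$$M_i(p)(x,m)=\Big(x-J\frac{m'}{\sqrt u+\varepsilon},\ m'\Big),\qquad m'=\beta m+(1-\beta)J^\top S_ix .$$
Write $PW(z)=\mathbb E\,W(M_I(p)z)$, and let $\Pi_N$ be a product of $N$ independent copies of $M_I(p)$.

The subspace $\mathcal E=\{(x,J^\top w)\}$ is invariant, and each $M_i$ acts on the quotient as multiplication by $\beta$. Put
$$K=J\,{\rm diag}\Big(\frac1{\sqrt u+\varepsilon}\Big)J^\top,\qquad\tilde S_i=(1-\beta)KS_i,\qquad x^-=x+Kw .$$
In the coordinates $(x,x^-)$ on $\mathcal E$,
$$M_i=\begin{pmatrix}1+\beta-\tilde S_i&-\beta\\1&0\end{pmatrix}.\tag{10}$$
In particular, every batch matrix is invertible. Each $\tilde S_i$ is self-adjoint and positive semi-definite for the norm $\|x\|_*=(x^\top K^{-1}x)^{1/2}$.

The next lemma is the main step. It holds whether the frozen dynamics is stable, unstable or marginal. Homogeneous Lyapunov functions are classical [18], and Step 2 is related to the rigidity results in [19, 20].

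**Lemma 2.** *Fix $p$. For all but finitely many $s>0$ there is a continuous, positively $s$-homogeneous function $W$, not necessarily of one sign, such that*
$$PW(z)\ge W(z)+\|z\|^s\quad\text{for all }z.\tag{11}$$

**Proof.** Refine $\mathcal E$ to a maximal chain of subspaces invariant under all $M_i$. The matrices become block upper triangular, with irreducible diagonal blocks. In Steps 1–3 we work on one block. Put $\nu=\|\cdot\|^s$, and call $s$ *critical* if
$$1\le\inf_N\mathbb E\|\Pi_N\|^s\le\sup_N\mathbb E\|\Pi_N\|^s<\infty .$$

*Step 1: a non-critical $s$ admits $W$.* If $\mathbb E\|\Pi_N\|^s<1$ for some $N$, these moments decay geometrically by submultiplicativity. Then $W=-\sum_{j\ge0}P^j\nu$ works.

Suppose instead that the moments are unbounded. The vectors $z$ with $\sup_jP^j\nu(z)<\infty$ form a proper subspace. It is invariant, because each $M_i$ occurs as a batch matrix with positive probability. Hence it is zero. By compactness of the sphere, $\max_{1\le j\le N}P^j\nu\ge2\nu$ for some $N$. Put $\tau=2^{1/N}$ and $W=\max_{0\le j<N}\tau^{-j}P^j\nu$. Then
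$$PW\ge\tau\max_{1\le j\le N}\tau^{-j}P^j\nu\ge\tau W\ge W+(\tau-1)\nu ,$$
so a multiple of $W$ satisfies (11).

*Step 2: two critical exponents force $M_1=\dots=M_n$ on the block.* Let $s$ be critical. The Cesàro means of $P^j\nu$ are locally bounded and equicontinuous. A subsequence converges to an $s$-homogeneous $\phi_s\ge0$ with $P\phi_s=\phi_s$. The lower bound on the moments shows that $\phi_s\not\equiv0$. Its zero set is an invariant subspace, so $\phi_s>0$ away from the origin.

Let $s<s'$ both be critical. Scale $\phi_{s'}$ so that $\phi_s^{s'/s}\le\phi_{s'}$, with equality at some $z_0\ne0$. Then
$$\phi_{s'}(z_0)=\big(\mathbb E\phi_s(\Pi_Nz_0)\big)^{s'/s}\le\mathbb E\big[\phi_s(\Pi_Nz_0)^{s'/s}\big]\le\mathbb E\phi_{s'}(\Pi_Nz_0)=\phi_{s'}(z_0).$$
Equality in Jensen's inequality shows that the orbit of $z_0$ under all products lies on one level set of $\phi_s$. This orbit spans the block, by irreducibility. So the norms of all products are bounded above and away from zero, and every exponent is critical.

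Repeat the argument with the exponents $2$ and $4$. It gives a spanning orbit on a level set of $\phi_2$, which is a positive definite quadratic form. For $z$ in this orbit, the three points
$$M_iz,\qquad M_jz,\qquad\tfrac1bM_iz+\tfrac{b-1}bM_jz$$
also belong to the orbit, so they lie on one ellipsoid. Since $b\ge2$, strict convexity gives $M_iz=M_jz$. Hence $M_i=M_j$ on the block.

*Step 3: each block has at most one critical exponent.* The blocks outside $\mathcal E$ equal $\beta$ and have none. On $\mathcal E$, formula (10) gives
$$\Sigma:=\sum_{i,j}(M_i-M_j)^2={\rm diag}\Big(\sum_{i,j}(\tilde S_i-\tilde S_j)^2,\ 0\Big).$$
By Assumption 2, the upper entry is positive definite for $\|\cdot\|_*$. Thus $E_1={\rm diag}(1,0)$ is a polynomial in $\Sigma$ without constant term. With $E_2=1-E_1$, formula (10) also gives
$$E_2M_1E_1M_1E_2=-\beta E_2 .$$
If all $M_i$ agreed on a diagonal block inside $\mathcal E$, then $E_1$ would act on it as $0$ and $E_2$ as $1$. The last identity would give $\beta=0$, a contradiction. Step 2 now proves the claim.

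*Step 4: combining the blocks.* Any continuous $s$-homogeneous $W$ satisfies, for every $\tau>0$,
$$|W(z+e)-W(z)|\le\tau\|z\|^s+C_\tau\|e\|^s.\tag{12}$$
This follows from uniform continuity when $\|e\|/\|z\|$ is small, and from homogeneity otherwise. Take $s$ non-critical for all blocks, with functions $W_l$ from Step 1, and write $z^{(l)}$ for the components of $z$. By triangularity and (12),
$$\mathbb E\,W_l\big((M_Iz)^{(l)}\big)\ge W_l(z^{(l)})+\tfrac12\|z^{(l)}\|^s-C\sum_{l'>l}\|z^{(l')}\|^s .$$
For large $\Lambda$, a multiple of $\sum_l\Lambda^lW_l(z^{(l)})$ satisfies (11). ∎

## 4. Intermediate Losses Are Rare

Put $\rho_t=R_t$ when working under (R1) or (R2), and $\rho_t=1$ when working under (R3). Define
$$z_t=(r(\theta_t),m_{t-1})/\rho_t,\qquad p_t=(u_{t-1},J(\theta_t)).$$
For large $t$ we have $X_t\le C\|z_t\|$ and
$$c\|z_t\|\le\|z_{t+1}\|\le C\|z_t\|,\tag{13}$$
$$\|z_{t+1}-M_{I_t}(p_t)z_t\|\le C(\gamma_t+\|z_t\|)\|z_t\|,\tag{14}$$
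$$\|u_t-u_{t-1}\|_1\le\gamma_tU_t+CF_t,\qquad\|J(\theta_{t+1})-J(\theta_t)\|\le C\|z_t\|.\tag{15}$$

The upper bound in (13) and the bounds (15) follow directly from (1). For the lower bound in (13), use
$$\|r(\theta_t)\|\le\|r(\theta_{t+1})\|+C\|m_t\|,\qquad\beta\|m_{t-1}\|\le\|m_t\|+C\|r(\theta_t)\| .$$
These hold for every $t\ge1$, so $f(\theta_1)>0$ implies that $z_t$ never vanishes.

For (14), note that $\|1/h_t-1/h_{t-1}\|\le C(X_t+\gamma_t)$ by (4), and that $|\rho_t/\rho_{t+1}-1|\le\gamma_t$. The Taylor remainders of $r$ and $\nabla\ell_i$ contribute at most $C\rho_t\|z_t\|^2$. They vanish under (R2), and $\rho_t$ is bounded otherwise.

**Lemma 3.** *For all $s\in(0,\frac12]$ and $\bar U>0$ there are $\kappa\in(0,1)$ and $\gamma_*,C>0$ such that, if $\gamma_\infty<\gamma_*$, then almost surely*
$$\sum_{t\le T}\mathbf 1\{U_t\le\bar U\}\min\{\|z_t\|,1\}^s\le C\sum_{t\le T}e_t+O(1),\qquad e_t=\gamma_t+F_t+\mathbf 1\{\|z_t\|>\kappa\}.$$

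**Proof.** Let $\mathcal P$ be the compact set of pairs $(u,J)$ with $u\ge0$, $\|u\|_1\le\bar U+1$, and the spectrum of $JJ^\top$ in $[\mu,L]$. By Lemma 2, (12) and compactness, there are a finite open cover $\{O_l\}$ of $\mathcal P$, exponents $s_l\in(0,s]$, continuous $s_l$-homogeneous functions $W_l$, and $\tau>0$ with the following property. If $p\in O_l$ and a random vector $z'$ satisfies $\|z'-M_I(p)z\|\le\tau\|z\|$, then
$$\mathbb E\,W_l(z')\ge W_l(z)+\tfrac12\|z\|^{s_l}.\tag{16}$$

Choose globally Lipschitz functions $\chi_l$ with values in $[0,1]$ that vanish outside $O_l$ and sum to one on $\mathcal P$. Let $\bar W_l$ be $W_l$ truncated to $[-1,1]$, and let $\psi_t=\min\{1,(\bar U+1-U_t)_+\}$. Define
$$\Xi_t=\psi_t\sum_l\chi_l(p_t)\bar W_l(z_t),\qquad w_t=\mathbf 1\{\|z_t\|\le\kappa\}\,\psi_t\sum_l\chi_l(p_t)\|z_t\|^{s_l}.$$
The process $\Xi$ is bounded.

Suppose that $\|z_t\|\le\kappa$, so that $w_t\ge\psi_t\|z_t\|^s$. For small $\kappa$ and $\gamma_*$, (13) makes the truncations inactive at $z_t$ and $z_{t+1}$, and (14) lets us apply (16). We split $\Xi_{t+1}-\Xi_t$ into three parts.

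- Replacing $z_t$ by $z_{t+1}$ gives a change with conditional mean at least $w_t/2$ and absolute value at most $Cw_t$.
- Next, replacing $p_t$ by $p_{t+1}$ gives a change of absolute value at most $C\psi_t(\gamma_t+F_t+\|z_t\|)$, by (15). This $C$ does not depend on $\kappa$, so we can arrange $C\psi_t\|z_t\|\le C\sqrt\kappa\,w_t\le w_t/4$.
- Finally, replacing $\psi_t$ by $\psi_{t+1}$ gives a change of absolute value at most $C(\gamma_t+F_t)$. Here we use (15) and the fact that both values vanish when $U_t>2\bar U+2$.

If $\|z_t\|>\kappa$, we use only the boundedness of $\Xi$. In all cases,
$$\mathbb E_t\Xi_{t+1}-\Xi_t\ge w_t/4-Ce_t,\qquad|\Xi_{t+1}-\Xi_t|\le C\min\{1,w_t+e_t\}.$$
The martingale part of $\Xi$ thus has predictable variation at most $C\sum_{t\le T}(w_t+e_t)$. By (M), its absolute value is at most $\frac18\sum_{t\le T}(w_t+e_t)+O(1)$. Summing the drift inequality gives $\sum_{t\le T}w_t\le C\sum_{t\le T}e_t+O(1)$. Each term on the left of the claimed bound is at most $w_t+e_t$, which finishes the proof. ∎

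## 5. Forgetting Forces a Refill

**Lemma 4.** *Let $r$ be affine, $f(\theta_1)>0$ and $G_T\to\infty$. There is $\varepsilon_0>0$, depending only on the problem, $b$ and $\beta$, such that the following holds. For each $\varepsilon\le\varepsilon_0$ there are $\kappa,\gamma_*,c>0$ such that, if $\gamma_\infty<\gamma_*$, then almost surely*
$$\underline{\rm av}\big[F_t+\gamma_t\mathbf 1\{\|z_t\|>\kappa\}\big]\ge c .$$

**Proof.** Since $J$ is constant, $z_t\in\mathcal E\setminus\{0\}$ for all $t$.

*Step 1: large frozen steps expand every vector.* Let $u\in[0,\varepsilon_0^2]^d$, so that $\lambda_{\min}(K)\ge\mu/(2\varepsilon_0)$. The nonzero eigenvalues of $KS_I$ are those of $S_I^{1/2}KS_I^{1/2}$. This matrix dominates $\lambda_{\min}(K)S_I$ and has the same kernel. There are finitely many batches, so for small $\varepsilon_0$ all nonzero eigenvalues of all $\tilde S_I$ are at least $4$.

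Assumption 2 gives $\sigma>0$ with $\max_{i,j}\|(S_i-S_j)x\|\ge\sigma\|x\|$. Hence, after decreasing $\varepsilon_0$,
$$\max_{i,j}\|(\tilde S_i-\tilde S_j)x\|_*\ge(1-\beta)\lambda_{\min}(K)\sigma\|x\|_*\ge6\|x\|_*.\tag{17}$$

Put $\Psi=\|x\|_*-\beta\|x^-\|_*$, and let primes denote values after one step of (10). Then
$$\Psi'-\Psi\ge\|(1+\beta-\tilde S_I)x\|_*-(1+\beta)\|x\|_*\ge0 .$$
By (17), some $i$ has $\|(1+\beta-\tilde S_i)x\|_*\ge3\|x\|_*$. So with probability at least $n^{-b}$ we have $\Psi'\ge\Psi+\|x\|_*\ge2\Psi$.

From any nonzero state we also have $\Psi'>0$ with probability at least $n^{-b}$. Indeed, if $x\ne0$, then (17) gives an index for which $\|x'\|_*\ge3\|x\|_*$. If $x=0$, then $\Psi'=\beta\|x^-\|_*>0$.

Consequently, for every nonzero $z\in\mathcal E$,
$$\liminf_{N\to\infty}N^{-1}\log\|\Pi_Nz\|\ge n^{-b}\log2\quad\text{almost surely}.$$
The batch matrices are invertible, so $N^{-1}\log\|\Pi_Nz\|$ is bounded below. Fatou's lemma gives $\mathbb E\log\|\Pi_Nz\|\to\infty$.

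*Step 2: a logarithmic Lyapunov function.* By compactness in $(u,z/\|z\|)$, there is one $N$ such that
$$\max_{1\le j\le N}\mathbb E\log\|\Pi_jz\|\ge\log\|z\|+1$$
for all these $u$ and $z$. Define
$$Y(u,z)=\max_{0\le j<N}\big(\mathbb E\log\|\Pi_jz\|-j/N\big).$$
As in Step 1 of Lemma 2, $PY\ge Y+1/N$. The difference $Y(u,z)-\log\|z\|$ is a bounded, uniformly continuous function of $(u,z/\|z\|)$.

Let $Y_t=\min\{0,Y(u_{t-1}\wedge\varepsilon_0^2,z_t)\}$, where $\wedge$ is the coordinatewise minimum. Its increments are bounded, by (13). For small $\kappa$ and $\gamma_*$, (13)–(15) show that its drift is at least $1/(2N)$ whenever $U_t\le\varepsilon_0^2$ and $\|z_t\|\le\kappa$. Therefore
$$\mathbb E_tY_{t+1}-Y_t\ge\frac1{2N}-CU_t-C\,\mathbf 1\{\|z_t\|>\kappa\}.\tag{18}$$

*Step 3: summation.* Multiply (18) by $\gamma_t$ and sum from a fixed large time $t_0$. Since $Y_t\le0$ and $\gamma_t$ is non-increasing, summation by parts gives
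$$\sum_{t=t_0}^T\gamma_t(Y_{t+1}-Y_t)\le-\gamma_{t_0}Y_{t_0}<\infty .$$
The martingale part of this sum has predictable variation at most $CG_T$, so it is $o(G_T)$ by (M). Finally, (1) gives
$$\sum_{t\le T}\gamma_tU_t\le\sum_{t\le T}\|\hat g_t\|^2\le C\sum_{t\le T}F_t .$$
Dividing the summed form of (18) by $G_T$ proves the lemma. ∎

## 6. Proof of Theorem 1 (Intermittency)

**Proof.** Part (a) is contained in Lemma 1. That lemma also gives
$$\overline{\rm av}\big[(F_t+\gamma_t)\mathbf 1\{U_t>\bar U\}\big]\le Ce^{-c\bar U^{1/4}}.\tag{19}$$
For (b), choose $\bar U$ so that the right side is at most $\eta/2$.

Since $\rho_t=R_t$ is non-decreasing, $\|m_{t-1}\|^2/R_t^2\le C\sum_{i<t}\beta^{t-i}F_i$. Thus
$$\sum_{t\le T}\|z_t\|^2\le C\sum_{t\le T}F_t.\tag{20}$$
Apply Lemma 3 with $s=1/N$. By (20) and part (a), $\overline{\rm av}[e_t]$ is bounded by a constant. Hence
$$\overline{\rm av}\big[\mathbf 1\{U_t\le\bar U\}\min\{F_t,1\}^{1/(2N)}\big]\le C',$$
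where $C'$ depends on $N$ and $\eta$ but not on the schedule. For any $\kappa\in(0,1)$ we have
$$\gamma_t\mathbf 1\{F_t>\gamma_t^N\}\le\sqrt{\gamma_t}\,\min\{F_t,1\}^{1/(2N)},\qquad F_t\mathbf 1\{F_t\le\kappa\}\le\sqrt\kappa\,\min\{F_t,1\}^{1/(2N)}.$$
Choose this $\kappa$ and decrease $\gamma_*$ so that $C'\sqrt\kappa$ and $C'\sqrt{\gamma_*}$ are at most $\eta/2$. Adding (19) proves both bounds. ∎

## 7. Proof of Theorem 2 (Spike Law)

**Proof.** (a) Lemma 4 and (20) give $\underline{\rm av}[F_t]\ge c_0$ for a constant $c_0>0$. By Theorem 1 and (19), we can choose $\kappa,\bar F,\bar U,\gamma_*$ so that the restriction of $F_t$ to each of the three events
$$\{F_t\le\kappa\},\qquad\{F_t>\bar F\},\qquad\{U_t>\bar U\}$$
has upper average at most $c_0/4$. Let $\mathcal S$ be the set of times at which none of them occurs. Then
$$\underline{\rm av}[\mathbf 1\{t\in\mathcal S\}]\ge c_0/(4\bar F).$$
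This is the lower bound in (2). The upper bound follows from Theorem 1(a) and $\mathbf 1\{F_t\ge c\}\le F_t/c$.

Whether $t\in\mathcal S$ is known before $I_t$ is drawn. At such a time $\|\mathbb E_t\hat g_t\|^2\ge c_2$ for a constant $c_2>0$. So $\|\hat g_t\|^2\ge c_2$ with conditional probability at least $n^{-b}$. On that event,
$$\frac{A(t)B(t)\|g_t\|^2}{\|V_t\|_1}=\frac{\|\hat g_t\|^2}{(1-\gamma_t)U_t+\|\hat g_t\|^2}\ge\frac{c_2}{\bar U+c_2}.$$
Applying (M) to the centered indicators of these events at the times in $\mathcal S$ gives (3).

(b) Now $\rho_t=1$. Let $c_0$ be the lower bound in Lemma 4, and choose $\bar U$ so that (19) is at most $c_0/2$. Let $\kappa$ be the smaller of the thresholds in Lemma 4 and in Lemma 3 with $s=\frac12$.

Consider the event that $\|z_t\|\le\kappa$ for all large $t$. On this event, Lemma 4 and (19) give
$$\underline{\rm av}[F_t\mathbf 1\{U_t\le\bar U\}]\ge c_0/2 ,$$
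while Lemmas 1 and 3 give $\overline{\rm av}[\|z_t\|^{1/2}\mathbf 1\{U_t\le\bar U\}]<\infty$. These are incompatible, because $F_t\le C\|z_t\|^{1/2}/R_t^2$ for large $t$ and $R_t\to\infty$. Hence $\limsup_t\|z_t\|\ge\kappa$ almost surely.

The momentum is a geometrically weighted average of gradients, so $\limsup_t\|z_t\|^2\le C\limsup_tf(\theta_t)$. Therefore $\limsup_tf(\theta_t)\ge\kappa^2/C$. ∎
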